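\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round,authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\ii}{\mathrm i}
\newcommand{\risk}{\mathcal R_n}
\newcommand{\trunc}{\mathcal T}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\size}[1]{\langle#1\rangle}
\setlist{nosep,leftmargin=*}
\allowdisplaybreaks

\title{How Much of a Change Is Due to Composition?\\
Minimax Rates for Network Shares under Gaussian Report Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The average one-step response to a shock in a row-normalized network is a
transmission strength times an average of network shares. Apportioning a change
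between these factors requires an estimate of that average. We determine how well
it can be estimated without a parametric network model, when log flows among $n$
nodes are reported with independent Gaussian errors of known, bounded variance
$\sigma^2$. For arbitrary shares and degrees, root-$n$ estimation is possible if
$\sigma^2\log n$ stays strictly below $2\pi^2$. Above this value the minimax error
from reports is $\exp\{-(1+o(1))\pi\sqrt{(\log n)/2}/\sigma\}$, so logarithmically
many report waves are necessary and sufficient. Next, let $\sigma$ be fixed and let
log shares lie within a fixed distance of a known reference network whose largest
share is $1/d$. The minimax error is then $n^{-\alpha+o(1)}$ when
$\log d=(\log n)^{\alpha}$ with $\alpha<1/2$, and the threshold for root-$n$
estimation is $\log^2d=\sigma^2\log n/(e\log\log n)$. The upper bounds use
explicit estimators. The lower bounds require stated nondegeneracy conditions on
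the target and the lagged outcomes. Under those conditions they hold even if
outcomes are observed and the strength is known.
\end{abstract}

\noindent\textit{Keywords:} functional estimation; measurement error; minimax
rates; network composition; replication; softmax.

\section{Introduction}

Suppose that a downturn in one group of countries now moves the world economy less
than it once did. Shocks may pass less strongly along each trade link, or the group
may account for a smaller share of everyone's trade. If $x$ is the shock, $W_t$ the
row-normalized network and $\beta_t$ the transmission strength, the average
one-step network response is $\beta_t\psi_t$, where
$\psi_t=n^{-1}\mathbf 1^{\mathsf T}W_tx$. Between two dates,
\begin{equation}
\beta_1\psi_1-\beta_0\psi_0=(\beta_1-\beta_0)\psi_1+\beta_0(\psi_1-\psi_0),
\label{eq:decomp}
\end{equation}
a decomposition of the type introduced by \citet{Kit}. Its size depends on the
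\emph{composition factor} $\psi_t$. Shares computed from noisy flows are biased,
and averaging over nodes does not remove the bias.

\citet{PRP} separate strength from composition by combining outcomes with noisy
network reports. They obtain parametric rates by requiring all log shares to follow
a declared model of fixed dimension, which they call a chart. If the network leaves
the chart, their target becomes a projection onto it, whereas \eqref{eq:decomp}
concerns the actual network.

This raises three questions. How accurately can the actual composition factor be
estimated? How many repeated reports, or how much diversification across partners,
can replace the chart? Do outcomes help?

The obstacle is the denominator of a share. It vanishes at complex log flows, so a
share has no unbiased estimator under Gaussian noise \citep{Ste}. The location of
these poles determines the attainable accuracy. For unrestricted shares they lie at
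a fixed distance from the parameter space. When no share is much larger than $1/d$,
the relevant pole is at distance about $\log d$, where a single partner would
dominate its row. The main technical task is to attain the accuracy these poles
permit when a row may have thousands of unknown shares.

Table~\ref{tab:neighbors} lists the nearest work. \citet{HL} and \citet{LPW}
estimate spillover coefficients from noisy networks with low-rank or
low-rank-plus-sparse structure. \citet{San} treats counterfactuals computed from
log-normally mismeasured flows by empirical Bayes, with a gravity prior.
\citet{BDPW} reduce the bias of average effects in nonlinear panels by approximate
inversion. Our use of Hermite estimators and pairs of priors descends from
\citet{LNS} and \citet{CL}. \citet{CC} extend that method to additive functionals
with a nonsmooth scalar summand, and \citet{KZ} treat H\"older-smooth functionals
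in high dimension. \citet{PW} express the risk for separable functionals as a
$\chi^2$ modulus, which they evaluate by complex analysis in other problems. Rates
of the form $e^{-c\sqrt{\log n}}$ are familiar in scalar Gaussian deconvolution
\citep{MT,BT}, and we claim no novelty for that form when each row has two
partners. \citet{BT} cancel poles with a multiplier to build estimators. We use the
same device to build least favorable priors.

\begin{table}[t]
\centering\small
\caption{The closest work on noisy networks.}
\label{tab:neighbors}
\begin{tabular}{lll}
\toprule
& network model & target\\
\midrule
\citet{PRP} & chart of fixed dimension & strength and chart coordinates\\
\citet{HL} & low rank & peer effects\\
\citet{LPW} & low rank plus sparse & spillover coefficient\\
\citet{San} & prior on flows & posterior for a counterfactual\\
this paper & none, or a bounded neighborhood & actual composition factor\\
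\bottomrule
\end{tabular}
\end{table}

There are three contributions, all for Gaussian report errors of known variance.
First, for unrestricted composition we construct an estimator whose risk bound does
not depend on the degrees. We also find the constant in the exponent of the minimax
risk from reports, and the sharp number of report waves for root-$n$ estimation
(Theorem~\ref{thm:free}). Second, near a known reference network with largest share
$1/d$, we show that the error exponent is $\log\log d/\log\log n$ as long as this
is below $1/2$, and we locate the root-$n$ threshold with its constant
(Theorem~\ref{thm:near}). Above the threshold, and under a variance condition, we
give confidence intervals (Proposition~\ref{prop:clt}). Third, the lower bounds
hold in the joint experiment with outcomes, under conditions (N1)--(N3) below. In
particular, under (N3) an arbitrarily small fixed departure from a chart rules out
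every polynomial rate in networks of polylogarithmic degree.

We study the composition factor only and do not estimate $\beta_t$. The proofs are
in the Supplement.

\paragraph{Notation.}
$\norm{\cdot}_2$ is the $L^2$ norm of a random variable, $\xi$ is standard normal,
$\phi_s$ is the $N(0,s^2)$ density, and $\ii=\sqrt{-1}$. For a power series
$X(\lambda)=\sum_kX_k\lambda^k$, put $\trunc^\lambda_KX=\sum_{k\le K}X_k$. Positive
constants $c,C$ may depend on quantities declared fixed. They do not depend on
$n$, the degrees, or the unknown flows.

\section{Outcome--report model without a chart}

\subsection{Observations and target}

Fix a date and condition on the past, including the lagged outcomes $y\in\R^n$.
Row $i$ has a known nonempty partner set $J_i\subset\{1,\dots,n\}$, unknown log
flows $\ell_{ij}$, and shares
$W_{ij}=e^{\ell_{ij}}/\sum_{k\in J_i}e^{\ell_{ik}}$ for $j\in J_i$. We observe
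\begin{equation}
z_{ij}=\ell_{ij}+\sigma\xi_{ij}\quad(j\in J_i),
\qquad Y=X\gamma+\beta Wy+\varepsilon .
\label{eq:model}
\end{equation}
The $\xi_{ij}$ are independent standard normal variables and $\sigma>0$ is known.
The error $\varepsilon\sim N(0,\Sigma)$ is independent of them. For a fixed
$c_0\in(0,1)$ we assume $\Sigma\succeq c_0I$ and $|\beta|\le1/c_0$. By sufficiency,
$m$ independent waves of variance $\sigma_1^2$ correspond to
$\sigma^2=\sigma_1^2/m$.

For known $x_{ij}\in[-1,1]$ the target is
\[
\psi=\frac1n\sum_{i=1}^nf_i,\qquad f_i=\sum_{j\in J_i}W_{ij}x_{ij}.
\]
The choice $x_{ij}=x_j$ gives the factor in \eqref{eq:decomp}, and a same-bloc
indicator gives the average within-bloc share. For a class $\mathcal L$ of log
flows, let
\[
\risk(\mathcal L)=\inf_{\widehat\psi}\sup_{\ell\in\mathcal L}
E(\widehat\psi-\psi)^2 .
\]
The \emph{minimax error} is $\risk^{1/2}$, and \emph{root-$n$ estimation} means
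$\risk=O(1/n)$. Our estimators ignore $Y$, and our lower bounds treat
$(\gamma,\beta,\Sigma)$ as known. The results therefore hold whether or not these
parameters are known.

\subsection{Two composition classes}

The class $\mathcal L_\infty$ contains all real log flows. For the second class,
let $P=(p_{ij})$ be a known row-stochastic reference network, positive on the
partner sets. Then $\mathcal L(P,L)$ consists of
\[
\ell_{ij}=\kappa_i+\log p_{ij}+\theta_{ij},
\qquad\kappa_i\in\R,\quad|\theta_{ij}|\le L .
\]
For example, $P$ may be a point of a gravity chart and $\theta$ the departure from
it. The \emph{effective degree} is $d=1/\max_{ij}p_{ij}\le n$.

\subsection{Nondegeneracy conditions}

If $x_{ij}$ is an affine function of $y_j$, outcomes measure the target directly.
Lower bounds must exclude this, and each of ours uses one of the following
conditions. Each condition is required to hold in at least $c_0n$ rows $i$.
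\begin{description}
\item[(N1) Distinct target.]
$\inf_{a,b}\max_{j\in J_i}|x_{ij}-a-by_j|\ge c_0$.
\item[(N2) Nearly tied lags.]
There are $j,k\in J_i$ with $|x_{ij}-x_{ik}|\ge c_0$ and
$|y_j-y_k|\le\epsilon_n$, where $\epsilon_n=o(n^{-1/2})$.
\item[(N3) A neutral partner.]
There are shares $w_k\propto p_{ik}e^{\theta_k}$ with $|\theta_k|\le L/2$, and a
partner $j$, such that
\[
c_0/d\le w_j\le1-c_0,\qquad y_j=\sum_kw_ky_k,\qquad
\Big|x_{ij}-\sum_kw_kx_{ik}\Big|\ge c_0 .
\]
\end{description}
Discarding outcomes is equivalent to setting $y=0$, so for reports alone the
requirements on $y$ disappear. Section~\ref{sec:conditions} verifies (N2) and (N3)
for bloc indicators and Gaussian lag innovations in standard designs.

\section{Product estimators}

Both estimators have the form $\widehat\psi=n^{-1}\sum_i\widehat f_i$, where
$\widehat f_i$ uses row $i$ only. We drop the index $i$. The idea is to write $f$
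as a one-dimensional integral of a product over partners. Reports are independent,
so the factors can be debiased separately. The expensive corrections are then
marked by powers of a formal variable, and their \emph{total} order across partners
is truncated. Fix a small $\delta>0$.

\subsection{Unrestricted composition}

Let $F(w)=\exp(-e^w)$, and for a differentiable function $U$ define
\[
\mathcal S[U](\ell)=-\int_\R\sum_jx_jU'(\ell_j+s)\prod_{k\ne j}U(\ell_k+s)\,ds .
\]
Direct integration gives $\mathcal S[F](\ell)=f$. This is the Gumbel representation
of logit shares \citep{McF}. Put
\[
Q(w)=F(w+\sigma),\qquad\bar Q(w)=EQ(w+\sigma\xi),\qquad G=F-\bar Q .
\]
Assume $\sigma\le\bar\sigma$, and fix $\tau>\bar\sigma$ so large that
$q=\tau^2/(\tau^2-\sigma^2)\le1+\delta$. Let
$\widehat G_\omega=G*\widehat k_\omega$, where
\[
\widehat k_\omega(v)=\frac{\sqrt q}{2\pi}
\exp\Big\{\ii q\omega v-\frac{qv^2}{2\tau^2}+\frac{q\sigma^2\omega^2}2\Big\}.
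\]
With $\deg\omega=\lceil|\omega|\rceil\mathbf 1\{|\omega|>\omega_0\}$, the estimator
is
\begin{equation}
\widehat f=\trunc^\lambda_{2\Lambda}\trunc^\mu_M\,
\mathcal S[\widehat U_{\lambda,\mu}](z),
\qquad
\widehat U_{\lambda,\mu}=Q+\mu\int_{-\Lambda}^{\Lambda}
\lambda^{\deg\omega}\widehat G_\omega\,d\omega .
\label{eq:est1}
\end{equation}
It is real by conjugate symmetry. The constant $\omega_0$ and the integers
$\Lambda,M=O(\log n)$ are chosen in Section~\ref{sec:free}.

\subsection{Composition near a reference network}

Center the vector $(z_j-\log p_j)_j$, and add one independent
$N(0,\sigma^2/|J|)$ variable to all its coordinates. The resulting $u_j$ are
independent $N(\theta_j-\bar\theta,\sigma^2)$ variables. Centering does not change
the shares, so in the analysis of this estimator we write their means as
$\theta_j$, with $|\theta_j|\le B=2L$. Put
\[
K_n=\frac{\log n}{\log\log n},\qquad K=\lceil(1+\delta)K_n\rceil,\qquad
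t_*=2e^B\log n,\qquad R=\log\frac d{2t_*}.
\]
For $0<t\le t_*$ and complex $|\epsilon|\le1/2$, let $v_j=tp_j(1+\epsilon x_j)$.
Define coefficients $c_{jk}$ and Hermite polynomials $H_k$ by
\[
\exp(-v_je^w)=\sum_kc_{jk}w^k,\qquad
e^{wu-\sigma^2w^2/2}=\sum_kH_k(u)w^k/k! .
\]
Write $\mathcal A\Pi=-\int_0^{t_*}\partial_\epsilon\Pi(t,0)\,dt/t$. The estimator
is
\begin{equation}
\widehat f=\mathcal A\,\trunc^\lambda_K\prod_j\widehat h_{j,\lambda},
\qquad
\widehat h_{j,\lambda}=\sum_{k\le R}c_{jk}H_k(u_j)
+\sum_{R<k\le K}\lambda^kc_{jk}H_k(u_j).
\label{eq:est2}
\end{equation}
Both estimators are linear in $x$. Each therefore defines one corrected share
matrix that serves every target.

\section{Minimax rates and inference}

\subsection{The number of reports that replaces a chart}

\begin{theorem}[Unrestricted composition]
\label{thm:free}
In model \eqref{eq:model}, let $\sigma=\sigma_n\le\bar\sigma$ with $\bar\sigma$
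fixed, and write $\risk=\risk(\mathcal L_\infty)$. Parts (a) and (b) hold uniformly
over partner sets and targets.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\limsup\sigma^2\log n<2\pi^2$, then $\risk=O(1/n)$.
\item If $\liminf\sigma^2\log n\ge2\pi^2$, then
$\risk\le\exp\{-(1-o(1))\sqrt{2\pi^2\log n}/\sigma\}$.
\item If \textup{(N2)} holds and $\liminf\sigma^2\log n>2\pi^2$, then
\[
\risk\ge\exp\{-(1+o(1))\sqrt{2\pi^2\log n}/\sigma\}.
\]
With \textup{(N1)} in place of \textup{(N2)}, this holds with $8\pi^2/3$ in place
of $2\pi^2$ in both the hypothesis and the conclusion.
\end{enumerate}
\end{theorem}

One report wave thus suffices for uniform consistency on every network. Under (N1)
or (N2), no fixed number of waves gives a polynomial rate. With waves of variance
$\sigma_1^2$, put
\[
m_*=\frac{\sigma_1^2\log n}{2\pi^2}.
\]
For each fixed $\eta>0$, $(1+\eta)m_*$ waves suffice for root-$n$ estimation, and
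under (N2) $(1-\eta)m_*$ waves do not. Under (N1) alone, outcomes can
asymptotically save at most one quarter of these waves.

\subsection{The degree that replaces a chart}

\begin{theorem}[Bounded departures from a reference network]
\label{thm:near}
Fix $\sigma,L>0$. Let $P=P_n$ be any sequence of reference networks with $d\ge2$,
write $\risk=\risk\{\mathcal L(P,L)\}$, and put
\[
\Gamma_n=\frac{\sigma^2K_n}{e\log^2d}
=\frac{\sigma^2\log n}{e\,\log^2d\,\log\log n}.
\]
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\limsup\Gamma_n<1$, then $\risk=O\{1/(nd)\}$.
\item If $\liminf\Gamma_n>1$ and $\log d/\log\log n\to\infty$, then
\[
n\risk\le\Gamma_n^{(1+o(1))K_n},
\]
with equality under \textup{(N3)}.
\item If \textup{(N3)} holds and $\log d=(\log n)^{\alpha+o(1)}$ with
$0\le\alpha<1/2$, then $\risk^{1/2}=n^{-\alpha+o(1)}$.
\end{enumerate}
\end{theorem}

Under (N3), $n\risk$ passes from infinity to zero as $\log d$ crosses
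\[
\log d_*=\sigma\sqrt{\frac{\log n}{e\log\log n}} .
\]
The degree $d_*$ exceeds every power of $\log n$ and is smaller than every power of
$n$. Neither the threshold nor the exponent depends on $L$, and both depend on the
reference network only through its largest share.

\subsection{Confidence intervals above the threshold}

Let $\widetilde W$ be the shares computed from $z$, and let
$\widetilde f_i=\sum_j\widetilde W_{ij}x_{ij}$. Put
\[
\widehat V=(1-e^{-\sigma^2})\sum_{i,j}\widetilde W_{ij}^2(x_{ij}-\widetilde f_i)^2 .
\]

\begin{proposition}[Normal limit]
\label{prop:clt}
In the setting of Theorem~\ref{thm:near}(a), use \eqref{eq:est2} with $\delta$
sufficiently small. Along every sequence in $\mathcal L(P,L)$ such that
$\sum_{i,j}W_{ij}^2(x_{ij}-f_i)^2\ge c_0n/d$,
\[
n(\widehat\psi-\psi)/\widehat V^{1/2}\longrightarrow N(0,1)
\quad\text{in distribution}.
\]
\end{proposition}

\section{Measurement boundaries}

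\paragraph{Mirror reports.}
In the paired design of \citet{PRP}, the importer's bias is constant within a row.
With independent homoskedastic errors across dyads, the importer report therefore
has the form \eqref{eq:model}, and the upper bounds apply with its variance.
Revealing the reporter biases reduces each pair to its generalized least squares
average, and the lower bounds apply with the variance of that average. The exponent
in Theorem~\ref{thm:near}(c) is the same for both variances.

\paragraph{Other covariances.}
Known Gaussian report covariance $\Omega\preceq\sigma^2I$ can be raised to
$\sigma^2I$ by adding noise, so the upper bounds extend to it. Unknown covariance
is not covered. In particular, mirror discrepancies do not reveal the variance of
an error shared by both reports.

\paragraph{Dependence on the past.}
The least favorable compositions move within the outcome-equivalent fibers
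described by \citet{PRP}, up to negligible error, and so they depend on $y$. This
is allowed when composition is only assumed predictable. If it is known not to
react to recent outcomes, outcomes may carry more information.

\section{Conclusion}

Under Gaussian report noise of known variance, the composition factor can be
estimated consistently with no model for the network. Root-$n$ accuracy follows
from logarithmically many report waves or, near a known reference network, from an
effective degree above $d_*$. Under (N2) and (N3), respectively, these requirements
are sharp in their leading constants.

The results are asymptotic. We have not optimized multiplicative constants or
studied finite-sample performance. Two questions remain open: the behavior exactly
at each threshold, and the exact constant in Theorem~\ref{thm:free} when only (N1)
holds, which lies between $2\pi^2$ and $8\pi^2/3$.

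{\footnotesize
\begin{thebibliography}{99}
\bibitem[Beyhum et al.(2026)]{BDPW} Beyhum, J., Dhaene, G., Pakel, C., and
Weidner, M. (2026). Approximate operator inversion for average effects in nonlinear
panel models. arXiv:2605.05037.
\bibitem[Butucea and Taupin(2008)]{BT} Butucea, C. and Taupin, M.-L. (2008). New
M-estimators in semi-parametric regression with errors in variables.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 44, 393--421.
\bibitem[Cai and Low(2011)]{CL} Cai, T. T. and Low, M. G. (2011). Testing composite
hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional.
\emph{Ann. Statist.} 39, 1012--1041.
\bibitem[Collier and Comminges(2019)]{CC} Collier, O. and Comminges, L. (2019).
Minimax optimal estimators for general additive functional estimation.
arXiv:1908.11070.
\bibitem[Hayes and Levin(2026)]{HL} Hayes, A. and Levin, K. (2026). Estimating peer
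effects in noisy, low-rank networks via network smoothing. arXiv:2605.03204.
\bibitem[Kitagawa(1955)]{Kit} Kitagawa, E. M. (1955). Components of a difference
between two rates. \emph{J. Amer. Statist. Assoc.} 50, 1168--1194.
\bibitem[Koltchinskii and Zhilova(2021)]{KZ} Koltchinskii, V. and Zhilova, M.
(2021). Efficient estimation of smooth functionals in Gaussian shift models.
\emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 57, 351--386.
\bibitem[Lepski et al.(1999)]{LNS} Lepski, O., Nemirovski, A., and Spokoiny, V.
(1999). On estimation of the $L_r$ norm of a regression function.
\emph{Probab. Theory Related Fields} 113, 221--253.
\bibitem[Li et al.(2026)]{LPW} Li, Y., de Paula, \'A., and Wang, W. (2026).
Estimating network spillovers under dense measurement error. arXiv:2607.19625.
\bibitem[Matias and Taupin(2004)]{MT} Matias, C. and Taupin, M.-L. (2004). Minimax
estimation of linear functionals in the convolution model.
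\emph{Math. Methods Statist.} 13, 282--328.
\bibitem[McFadden(1974)]{McF} McFadden, D. (1974). Conditional logit analysis of
qualitative choice behavior. In \emph{Frontiers in Econometrics}, 105--142.
Academic Press.
\bibitem[Papamichalis et al.(2026)]{PRP} Papamichalis, M., Ruane, R., and
Papamichalis, T. (2026). Separating time-varying network composition from
predictive dependence under noisy network measurement. arXiv:2608.23625.
\bibitem[Polyanskiy and Wu(2019)]{PW} Polyanskiy, Y. and Wu, Y. (2019). Dualizing
Le Cam's method for functional estimation, with applications to estimating the
unseens. arXiv:1902.05616.
\bibitem[Sanders(2023)]{San} Sanders, B. (2023). Measurement error and
counterfactuals in quantitative trade and spatial models. arXiv:2311.14032, revised
2026.
\bibitem[Stefanski(1989)]{Ste} Stefanski, L. A. (1989). Unbiased estimation of a
nonlinear function of a normal mean with application to measurement error models.
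\emph{Comm. Statist. Theory Methods} 18, 4335--4358.
\end{thebibliography}}

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\numberwithin{equation}{section}
\begin{center}{\LARGE Supplementary Material}\end{center}

\noindent Throughout, $n$ is sufficiently large, and constants may depend on
$\delta$.

\section{Truncation and a bound free of the degree}

We use Cauchy's estimate in the following form. If $X(\lambda)$ is analytic with
values in a Banach space and $\norm X\le A$ on $|\lambda|\le r$, then
$\norm{X_k}\le Ar^{-k}$. Hence
\begin{equation}
\norm{\trunc^\lambda_KX}\le A\sum_{k\le K}r^{-k},
\qquad
\norm{\trunc^\lambda_KX-X(1)}\le\frac{Ar^{-K}}{r-1}\quad\text{if }r>1 .
\label{eq:cauchy}
\end{equation}
On a bidisc, the coefficient bound holds in both variables simultaneously.

Put $b(u)=\min(e^u,1)\ge e^{-|u|}$. For a function on the line $\R+\ii h$, write
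\[
\size V_h=\sup_{u\in\R}e^{|u|}\{|V(u+\ii h)|+|V'(u+\ii h)|\}.
\]

\begin{lemma}
\label{lem:free}
Let $z_j=\ell_j+\sigma\xi_j$ with $\sigma\ge0$. Let $U:\R\to\mathbb C$ be bounded,
with bounded continuous derivative. Suppose that, for some $c\in(0,1]$ and all
$u$,
\[
\norm{U(u+\sigma\xi)}_2\le1-c\,b(u),\qquad
\norm{U'(u+\sigma\xi)}_2\le Ae^{-|u|}.
\]
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\norm{\mathcal S[U](z)}_2\le2Ae^c/c$, and
$E\mathcal S[U](z)=\mathcal S[\bar U](\ell)$, where $\bar U(u)=EU(u+\sigma\xi)$.
\item If $\sigma=0$ and $\size V_0\le c/4$, then
$|\mathcal S[U+V](\ell)-\mathcal S[U](\ell)|\le C(A,c)\size V_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N(s)=\sum_jb(\ell_j+s)$. Minkowski's inequality and independence give
\[
\norm{\mathcal S[U](z)}_2\le Ae^c\int\sum_je^{-|\ell_j+s|}e^{-cN(s)}\,ds .
\]
The terms with $\ell_j+s<0$ sum to $N'(s)e^{-cN(s)}$ almost everywhere, so they
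contribute at most $1/c$. If $\ell_j$ is the $r$th largest log flow and
$\ell_j+s\ge0$, then $N(s)\ge r$. The remaining terms therefore contribute at most
$\sum_{r\ge1}e^{-cr}\le1/c$. The formula for the mean follows from Fubini's theorem
and independence.

For (b), part (a) bounds the polynomial $\lambda\mapsto\mathcal S[U+\lambda V]$ by
a constant on $|\lambda|\le c/(2\size V_0)$. Apply \eqref{eq:cauchy} with $K=0$.
\end{proof}

\section{Proof of the upper bounds for unrestricted composition}
\label{sec:free}

Put $a=\pi/2-\delta$ and $a'=a-\delta$. In both choices below, $\Lambda\to\infty$.

\paragraph{1. The starting factor.}
On $|h|\le a$ we have $|F(u+\ii h)|=\exp(-e^u\cos h)\le1-c\,b(u)$ and
$\size{F'}_h\le C$. Since $G(w)=-E\int_0^{\sigma(1+\xi)}F'(w+r)\,dr$, it follows
that $\size G_h\le C\sigma$ there.

On the real line $1-F\ge b/2$. Monotonicity of $F$ and $P(\xi\ge-1)>3/4$ give
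$1-\bar Q\ge\frac34(1-F)$. As $0\le Q\le1$, we obtain
\begin{equation}
\norm{Q(u+\sigma\xi)}_2\le\bar Q(u)^{1/2}\le1-\frac{b(u)}6,
\qquad
\bar Q+|G|=\max(F,2\bar Q-F)\le1-\frac b4 .
\label{eq:start}
\end{equation}
Also $\norm{Q'(u+\sigma\xi)}_2\le Ce^{-|u|}$, because
$\|e^{-|u+\sigma\xi|}\|_2\le Ce^{-|u|}$.

\paragraph{2. Frequency components.}
Let $k_\omega(v)=(2\pi)^{-1}e^{\ii\omega v-v^2/(2\tau^2)}$ and
$G_\omega(w)=\int_\R G(s)k_\omega(w-s)\,ds$. A Gaussian integral gives
$E\widehat k_\omega(v+\sigma\xi)=k_\omega(v)$. Thus
$E\widehat G_\omega(u+\sigma\xi)=G_\omega(u)$.

In the integrals defining $G_\omega$ and $\widehat G_\omega$, move $s$ to the line
$\operatorname{Im}s=-a\operatorname{sign}\omega$. Do the same with $G'$ in place
of $G$. Convolution with a Gaussian of bounded width preserves the bound
$Ce^{-|u|}$, and $1\le q\le1+\delta$. Hence, for $|h|\le a$,
\begin{equation}
\size{G_\omega}_h\le C\sigma e^{-a|\omega|-h\omega},
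\qquad
\size{\widehat G_\omega}_0\le
C\sigma e^{(1+\delta)\sigma^2\omega^2/2-a|\omega|}.
\label{eq:freq}
\end{equation}
Fourier inversion gives $G=\int G_\omega\,d\omega$ on $\R$. By analyticity this
extends to $|\operatorname{Im}w|<a$.

\paragraph{3. Bias from the frequency cutoff.}
Let $G^\pm=\int_{\pm\omega>\Lambda}G_\omega\,d\omega$. By \eqref{eq:freq},
$\size{G^\pm}_h\le Ce^{-(a\pm h)\Lambda}$ for $|h|\le a'$.

Each of $U=F$, $F-G^+$ and $F-G^+-G^-$ is analytic and bounded on this strip, with
derivative $O(e^{-|u|})$. Moving the contour in $s$ shows that
$\mathcal S[U]=\mathcal S[U(\cdot+\ii h)]$.

On the line $h=a'$, Lemma~\ref{lem:free}(b) gives
$|\mathcal S[F-G^+]-\mathcal S[F]|\le Ce^{-2a'\Lambda}$. On the line $h=-a'$ we
have $\size{G^+}_h\le Ce^{-\delta\Lambda}\to0$, so $F-G^+$ satisfies the hypotheses
of the lemma there. Removing $G^-$ then costs at most $Ce^{-2a'\Lambda}$. Therefore
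\begin{equation}
|\mathcal S[F-G^+-G^-](\ell)-f|\le Ce^{-2a'\Lambda}.
\label{eq:cut}
\end{equation}

\paragraph{4. Bias from truncation.}
The mean function of $\widehat U_{\lambda,\mu}$ is
\[
\bar U_{\lambda,\mu}=\bar Q+\mu(G+V_\lambda),\qquad
V_\lambda=\int_{\omega_0<|\omega|\le\Lambda}(\lambda^{\deg\omega}-1)G_\omega\,d\omega
-G^+-G^- .
\]
In particular, $\bar U_{1,1}=F-G^+-G^-$. For $|\lambda|\le e^{a'}$,
\eqref{eq:freq} gives $\size{V_\lambda}_0\le Ce^{-\delta\omega_0}$. By
\eqref{eq:start}, we can fix $\omega_0$ large and $\eta_0>0$ small so that
\[
|\bar U_{\lambda,\mu}(u)|\le1-b(u)/8,\qquad
|\bar U'_{\lambda,\mu}(u)|\le Ce^{-|u|}
\qquad(|\lambda|\le e^{a'},\ |\mu|\le e^{\eta_0}).
\]
Lemma~\ref{lem:free}(a), applied without noise, bounds
$\mathcal S[\bar U_{\lambda,\mu}](\ell)$ by a constant on this bidisc. Take
$M=\lceil2a'\Lambda/\eta_0\rceil$. Cauchy's estimate and \eqref{eq:cut} give
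\begin{equation}
\big|\trunc^\lambda_{2\Lambda}\trunc^\mu_M
\mathcal S[\bar U_{\lambda,\mu}](\ell)-f\big|\le Ce^{-2a'\Lambda}.
\label{eq:bias1}
\end{equation}

\paragraph{5. Variance.}
Put $\lambda_0=\exp\{a'-(1+\delta)\sigma^2\Lambda/2\}$. If $|\lambda|\le\lambda_0$
and $\omega_0<|\omega|\le\Lambda$, then
$|\lambda|^{\deg\omega}\le e^{a'}\lambda_0^{|\omega|}$. By \eqref{eq:freq},
\[
\size{\lambda^{\deg\omega}\widehat G_\omega}_0\le C\sigma e^{-\delta|\omega|}.
\]
The frequencies $|\omega|\le\omega_0$ contribute at most $C\sigma$ in total. Thus
$\size{\widehat U_{\lambda,\mu}-Q}_0\le C\sigma|\mu|$.

By \eqref{eq:start}, Lemma~\ref{lem:free}(a) applies to
$\widehat U_{\lambda,\mu}$ for $|\lambda|\le\lambda_0$ and
$|\mu|\le\mu_0=c_1/\sigma$, with $c_1$ a small constant. It identifies the mean of
each coefficient, so \eqref{eq:bias1} bounds $|E\widehat f-f|$. With Cauchy's
estimate it also bounds $\|\widehat f\|_2$. Since rows are independent,
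\begin{equation}
\risk\le Ce^{-4a'\Lambda}+\frac Cn
\Big(\sum_{k\le2\Lambda}\lambda_0^{-k}\Big)^2
\Big(\sum_{k\le M}\mu_0^{-k}\Big)^2 .
\label{eq:risk1}
\end{equation}

\paragraph{6. Choice of the cutoff.}
For part (a), take $\Lambda=\lceil(\log n)/(4a')\rceil$. Here $\sigma\to0$, so
$\mu_0\to\infty$, and
\[
\log\lambda_0=a'-(1+\delta)\frac{\sigma^2\log n}{8a'}-o(1).
\]
As $8a'^2\to2\pi^2$ when $\delta\to0$, this is bounded below by a positive
constant for small $\delta$. Both sums in \eqref{eq:risk1} are then bounded, and
$\risk=O(1/n)$.

For part (b), take $\Lambda=\lfloor(1-2\delta)\sqrt{(\log n)/2}/\sigma\rfloor$.
Both $2(1+\delta)\sigma^2\Lambda^2$ and $4a'\Lambda$ are at most
$(1-\delta)\log n$. Hence
\[
\max(1,\lambda_0^{-4\Lambda})\le n^{1-\delta}e^{-4a'\Lambda}.
\]
The sum involving $\mu_0$ is at most $2$ if $\sigma\le c_1/2$. Otherwise
$M=O(\sqrt{\log n})$, and the sum is $n^{o(1)}$. Therefore
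$\risk\le Ce^{-4a'\Lambda}$. Since $\delta$ is arbitrary, (b) follows. \qed

\section{Proof of the upper bounds near a reference network}

In parts (a) and (b) of Theorem~\ref{thm:near} we have
$\log d/\log\log n\to\infty$. Thus $R\sim\log d\to\infty$, and $|v_j|\le e^{-R}$.
All $o(1)$ terms below are uniform in the row, $j$, $\theta$, $t$, $\epsilon$ and
the stated range of $\lambda$.

\paragraph{1. Product representation.}
Put $h_j=\exp(-v_je^{\theta_j})$ and
$S_\epsilon=\sum_jp_j(1+\epsilon x_j)e^{\theta_j}$. Then
$|h_j|\le e^{-ctp_j}$, $\prod_jh_j=e^{-tS_\epsilon}$, and
\[
\mathcal Ae^{-tS_\epsilon}=f(1-e^{-t_*S_0})=f+O(n^{-2}).
\]
For $\Pi$ analytic in $\epsilon$, Cauchy's estimate shows that
\begin{equation}
\norm{\Pi(t,\epsilon)}_2\le A\,t(1+t)e^{-ct}\ \text{ for all }t,\epsilon
\quad\Longrightarrow\quad\norm{\mathcal A\Pi}_2\le CA .
\label{eq:A}
\end{equation}
On $|w|=r\le R$ we have $|\exp(-v_je^w)-1|\le2|v_j|e^r$. Taking $r=\min(k,R)$
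gives
\begin{equation}
|c_{jk}|\le2|v_j|(e/k)^k\quad(1\le k\le R),\qquad
|c_{jk}|\le2|v_j|e^RR^{-k}\quad(k>R).
\label{eq:coef}
\end{equation}

\paragraph{2. Bias.}
Let $h_{j,\lambda}=\sum_{k\le R}c_{jk}\theta_j^k
+\sum_{k>R}\lambda^kc_{jk}\theta_j^k$. We have $EH_k(u_j)=\theta_j^k$, and powers
of $\lambda$ above $K$ do not affect $\trunc^\lambda_K$. Hence
$E\widehat f=\mathcal A\trunc^\lambda_K\prod_jh_{j,\lambda}$.

For $|\lambda|\le\rho=R/(e^3B)$, \eqref{eq:coef} gives
$|h_{j,\lambda}-h_j|\le Ce^{-2R}tp_j$. In particular
$|h_{j,\lambda}|\le e^{-ctp_j}$. Telescoping the product and using
$e^{-2R}\le1/d$ gives
\[
\Big|\prod_jh_{j,\lambda}-e^{-tS_\epsilon}\Big|\le Cd^{-1}te^{-ct}.
\]
This difference vanishes at $\lambda=1$. By \eqref{eq:cauchy} and \eqref{eq:A},
\begin{equation}
|E\widehat f-f|\le Cd^{-1}\rho^{-K}+n^{-2}.
\label{eq:bias2}
\end{equation}

\paragraph{3. One random factor.}
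Hermite orthogonality gives
\[
EH_k(u_j)^2=\sigma^{2k}k!\sum_{r\le k}\binom kr\frac{(\theta_j/\sigma)^{2r}}{r!}
\le\sigma^{2k}k!\,e^{2B\sqrt k/\sigma}.
\]
Thus $\norm{H_k(u_j)}_2\le\sigma^k(k/e)^{k/2}e^{C\sqrt k}$ for $k\ge1$. Let
\[
|\lambda|\le\lambda_0=\min\{2,\ (1-\delta)R\sqrt{e/K}/\sigma\}.
\]
By \eqref{eq:coef}, a term of $\widehat h_{j,\lambda}$ with $R<k\le K$ has norm at
most
\[
2|v_j|e^{R+C\sqrt k}\min\{2\sigma\sqrt k/R,\ 1-\delta\}^k .
\]
Use the first entry of the minimum for $k\le R^{3/2}$ and the second for
$k>R^{3/2}$. The sum of these norms is $o(1)|v_j|$.

The terms with $1\le k\le R$ have norms at most $|v_j|C^kk^{-k/2}$, a summable
bound. For each fixed $k$,
$c_{jk}=\mathbf 1\{k=0\}-v_j/k!+O(|v_j|^2)$. Dominated convergence and the
generating function of $H_k$ now give
\begin{equation}
\big\|\widehat h_{j,\lambda}-1+v_je^{\theta_j}(1+\zeta_j)\big\|_2=o(1)tp_j,
\qquad\zeta_j=e^{u_j-\theta_j-\sigma^2/2}-1 .
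\label{eq:factor}
\end{equation}
The $\zeta_j$ are independent and identically distributed, with mean zero and
variance $e^{\sigma^2}-1$.

\paragraph{4. The random product.}
Write $m_j=E\widehat h_{j,\lambda}$. By \eqref{eq:factor},
\[
m_j=h_j+o(1)tp_j,\qquad
\|\widehat h_{j,\lambda}\|_2\le e^{-ctp_j},\qquad
\|\widehat h_{j,\lambda}-m_j\|_2\le Ctp_j .
\]
Expand the product in the independent centered variables
$\widehat h_{j,\lambda}-m_j$. The terms are orthogonal. Since
$\sum_jp_j^2\le1/d$, those of order at least two have total squared norm at most
\[
C\sum_{j<k}t^4p_j^2p_k^2\prod_{r\ne j,k}\|\widehat h_{r,\lambda}\|_2^2
\le Ct^4d^{-2}e^{-ct}.
\]
In the first-order terms, telescoping gives
$\prod_{k\ne j}m_k=e^{-tS_\epsilon}+o(1)te^{-ct}$. With
$Z_\epsilon=\sum_jp_j(1+\epsilon x_j)e^{\theta_j}\zeta_j$, we obtain
\[
\Big\|\prod_j\widehat h_{j,\lambda}-\prod_jm_j+te^{-tS_\epsilon}Z_\epsilon\Big\|_2
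\le o(1)d^{-1/2}t(1+t)e^{-ct}.
\]
The leading term $-te^{-tS_\epsilon}Z_\epsilon$ does not involve $\lambda$. Its
image under $\mathcal A$ is
\[
\partial_\epsilon\{Z_\epsilon(1-e^{-t_*S_\epsilon})/S_\epsilon\}\big|_{\epsilon=0}
=\sum_jW_j(x_j-f)\zeta_j+o_{L^2}(d^{-1/2}).
\]
By \eqref{eq:cauchy} and \eqref{eq:A},
\begin{equation}
\Big\|\widehat f-E\widehat f-\sum_jW_j(x_j-f)\zeta_j\Big\|_2
\le o(1)\,d^{-1/2}\sum_{k\le K}\lambda_0^{-k}.
\label{eq:linear}
\end{equation}

\paragraph{5. Risk.}
We have $\rho\ge c\lambda_0\sqrt K$, $K^K=n^{1+\delta+o(1)}$ and $C^K=n^{o(1)}$.
Hence
\begin{equation}
\rho^{-2K}\le\lambda_0^{-2K}n^{-1-\delta/2}.
\label{eq:rho}
\end{equation}
Since $W_j\le C/d$, equations \eqref{eq:bias2}, \eqref{eq:linear} and
\eqref{eq:rho} give
\[
\risk\le\frac C{nd}\Big(\sum_{k\le K}\lambda_0^{-k}\Big)^2 .
\]
In part (a), $\liminf\lambda_0>1$ for small $\delta$, so the sum is bounded. In
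part (b), $\lambda_0^{-2}=\{1+O(\delta)\}\Gamma_n$. Thus
$\log(n\risk)\le\{1+O(\delta)\}K_n\log\Gamma_n$, where $\delta$ is arbitrary. \qed

\paragraph{6. Proof of Proposition~\ref{prop:clt}.}
Let $V=\sum_{i,j}W_{ij}^2(x_{ij}-f_i)^2\ge c_0n/d$. The remainders in
\eqref{eq:linear} are centered and independent across rows. Together with
\eqref{eq:bias2} and \eqref{eq:rho}, this gives
\[
n(\widehat\psi-\psi)=\sum_{i,j}W_{ij}(x_{ij}-f_i)\zeta_{ij}+o_{L^2}(V^{1/2}).
\]
As $\max_{ij}W_{ij}^2/V\to0$, Lindeberg's theorem applies, with variance
$(e^{\sigma^2}-1)V$.

Next, $\widetilde W_{ij}=W_{ij}(1+\zeta_{ij})/D_i$, where
$D_i=1+\sum_jW_{ij}\zeta_{ij}$. Both $D_i-1$ and $\widetilde f_i-f_i$ tend to zero
in probability, at a rate that does not depend on $i$. By Jensen's inequality,
each moment of $D_i^{-1}$ is bounded. Hence
\[
\max_{i,j}\big\|D_i^{-2}(x_{ij}-\widetilde f_i)^2-(x_{ij}-f_i)^2\big\|_2\to0 .
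\]
The Cauchy--Schwarz and Chebyshev inequalities yield
\[
\sum_{i,j}\widetilde W_{ij}^2(x_{ij}-\widetilde f_i)^2
=\sum_{i,j}W_{ij}^2(x_{ij}-f_i)^2(1+\zeta_{ij})^2+o_P(n/d)
=\{e^{\sigma^2}+o_P(1)\}V .
\]
Slutsky's lemma completes the proof. \qed

\section{Proof of the lower bounds}

\subsection{Priors along outcome-equivalent lines}

Fix a sequence $\epsilon_n'=o(n^{-1/2})$. Call a segment or line
$\ell_i(t)=\ell_i^0+te_i$ of admissible log flows in row $i$ \emph{neutral} if,
along it, $(Wy)_i$ is within $\epsilon'_n$ of a constant, and $f_i$ is within
$\epsilon'_n$ of
\[
\text{constant}+a_i\varphi_i(t),\qquad
\varphi_i(t)=\frac1{1+e^{t-r_i}},\qquad|a_i|\ge c_0 .
\]
On such a line, the reports of row $i$ amount to one $N(t,s_i^2)$ observation and
ancillary noise. Here $s_i=\sigma/|e_i|$, and $|e_i|$ is the Euclidean length.

\begin{lemma}
\label{lem:prior}
Suppose that at least $c_0n$ rows have a neutral line, a probability measure
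$\nu_i$ on its range of $t$, and a complex function $g_i$ with $|g_i|\le1$, such
that
\[
\Big|\int\varphi_ig_i\,d\nu_i\Big|\ge\Delta,\qquad
\int\frac{|(g_i\nu_i)*\phi_{s_i}|^2}{\nu_i*\phi_{s_i}}\le D^2 .
\]
If $\Delta/\max(D,n^{-1/2})\to\infty$, then $\risk\ge c\Delta^2/\max(1,nD^2)$.
\end{lemma}

\begin{proof}
Multiply $g_i$ by a unit complex number and take its real part. We may thus assume
that $g_i$ is real and that $a_i\int\varphi_ig_i\,d\nu_i\ge|a_i|\Delta$. By the
Cauchy--Schwarz inequality, $\bar g_i=\int g_i\,d\nu_i$ satisfies
$|\bar g_i|\le D$.

Put $\eta=1/\{4\max(1,\sqrt nD)\}$. Compare the product priors with factors
$\nu_i$ and $\{1+\eta(g_i-\bar g_i)\}\nu_i$, holding the other rows fixed. In each
row the report laws have $\chi^2$ divergence at most $\eta^2D^2\le1/(16n)$. Their
products therefore have total variation distance at most
$\frac12(e^{1/16}-1)^{1/2}$. Given $\ell$, the outcomes are independent of the
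reports and are within $C\sqrt n\epsilon'_n=o(1)$ of one fixed Gaussian law in
total variation. The two laws of the full data are thus at distance less than
$1/4$.

Under each prior, $\psi$ has variance at most $1/n$. The two prior means differ by
at least $c_0^2\eta(\Delta-D)-2\epsilon'_n\ge c_0^2\eta\Delta/2$, and
$\sqrt n\,\eta\Delta\to\infty$. Suppose an estimator had risk below a small
multiple of $\eta^2\Delta^2$. By Chebyshev's inequality, comparing it with the
midpoint of the means would give a test with total error below $1/2$. This
contradicts the total variation bound.
\end{proof}

Both applications isolate the pole $\varpi=r_i+\ii\pi$ of $\varphi_i$. The entire
function
\[
\chi(w)=\int_0^1e^{\rho(w-\varpi)}\,d\rho=\frac{1+e^{w-r_i}}{\varpi-w}
\]
satisfies
\begin{equation}
\varphi_i(w)\chi(w)=\frac1{\varpi-w},\qquad
|\chi(w)|\le\max(1,e^{\operatorname{Re}w-r_i}).
\label{eq:pole}
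\end{equation}

\subsection{Proof of Theorem~\ref{thm:free}(c)}

\paragraph{1. The lines.}
Under (N1), linear programming duality gives a vector $v$ with
\[
\sum_j|v_j|=1,\qquad\sum_jv_j=\sum_jv_jy_j=0,\qquad\sum_jv_jx_{ij}\ge c_0 .
\]
An extreme solution has at most three nonzero entries. Twice its positive and
negative parts are probability vectors $w,w'$ on disjoint sets $A,A'$. They have
the same mean lag, and their means of $x_{ij}$ differ by at least $c_0$. Under
(N2), take instead the point masses at the two nearly tied partners. Set
\[
\ell_{ij}(t)=\log w_j-\frac{t|A'|}{|A|+|A'|}\ \ (j\in A),\qquad
\ell_{ij}(t)=\log w'_j+\frac{t|A|}{|A|+|A'|}\ \ (j\in A').
\]
The total flow to $A\cup A'$ is at least one for every $t$. Giving all other
partners a sufficiently negative constant log flow therefore makes the line
neutral, with $r_i=0$. Moreover, $s_i^2=\sigma^2(1/|A|+1/|A'|)$ lies in
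$[s_*^2,2\sigma^2]$, where $s_*^2=2\sigma^2$ under (N2) and $s_*^2=3\sigma^2/2$
under (N1).

\paragraph{2. The priors.}
Fix $\tau^2=2\bar\sigma^2/\delta$, and take
\[
\nu_i(dt)\propto e^{|t|-t^2/(2\tau^2)}dt,\qquad
g_i(t)=\chi(t)e^{\ii\omega t-|t|},\qquad
\omega=(1+\delta)\sqrt{\log n}/s_* .
\]
By \eqref{eq:pole}, $|g_i|\le1$. Using also
$(\ii\pi-t)^{-1}=-\ii\int_0^\infty e^{-(\pi+\ii t)\rho}\,d\rho$, we find
\[
\Big|\int\varphi_ig_i\,d\nu_i\Big|
=c\int_0^\infty e^{-\pi\rho-\tau^2(\omega-\rho)^2/2}\,d\rho
\ge c'e^{-\pi\omega}=:\Delta .
\]
The integrand of $(g_i\nu_i)*\phi_{s_i}$ is entire in $t$. Move $t$ to the line
$\operatorname{Im}t=\omega/(\tau^{-2}+s_i^{-2})$. By \eqref{eq:pole},
\[
\frac{|(g_i\nu_i)*\phi_{s_i}|}{\nu_i*\phi_{s_i}}
\le\exp\Big\{-\frac{\omega^2s_i^2}{2(1+s_i^2/\tau^2)}\Big\}\le n^{-1/2}=:D .
\]
In either case the hypothesis says that $\liminf s_*^2\log n>4\pi^2$. Hence
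$\sqrt n\Delta\to\infty$ for small $\delta$. Lemma~\ref{lem:prior} gives
$\risk\ge c\exp\{-2\pi(1+\delta)\sqrt{\log n}/s_*\}$, and $\delta$ is arbitrary.
\qed

\subsection{Completion of the proof of Theorem~\ref{thm:near}}

Assume (N3) and $\liminf\Gamma_n>1$. We impose no growth condition on $d$.

\paragraph{1. The segments.}
Start from the shares $w$ in (N3), and add $t\in[-l,l]$ to the log flow of partner
$j$, where $l=L/2$. The other partners keep their relative shares, and their mean
lag is $y_j$. Their total share is $\varphi_i(t)$, with
$r_i=\log\{(1-w_j)/w_j\}$. The segment is therefore neutral, with $s_i=\sigma$ and
$-C\le r_i\le\log d+C$.

Let $\nu_i$ be the arcsine law on $[-l,l]$, and now put $K=\lfloor K_n\rfloor$.
Take $g_i(t)=c\chi(t)T_K(t/l)$, where $T_K$ is the Chebyshev polynomial and $c$ is
small enough that $|g_i|\le1$.

\paragraph{2. Separation.}
Write $\varpi=l(\varrho+\varrho^{-1})/2$ with $|\varrho|>1$. The generating
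function of the Chebyshev polynomials gives
\[
\int\frac{T_K(t/l)}{\varpi-t}\,\nu_i(dt)
=\frac{2\varrho^{-K}}{l(\varrho-\varrho^{-1})}.
\]
Since $|\varrho|\le2|\varpi|/l+1$, by \eqref{eq:pole} we may take
\[
\Delta=c\Big\{\frac l{2(\log d+C)}\Big\}^{K+1}.
\]

\paragraph{3. Distance between the report laws.}
Symmetry of $\nu_i$ and Jensen's inequality give
$\nu_i*\phi_\sigma\ge c\phi_\sigma$. The map
$\Psi(w)=\chi(w)\phi_\sigma(\cdot-w)/\phi_\sigma$ is entire with values in
$L^2(\phi_\sigma)$, and its norm is $|\chi(w)|e^{|w|^2/(2\sigma^2)}$.

The integral $\int\Psi(t)T_K(t/l)\,\nu_i(dt)$ is the coefficient of $\lambda^K$ in
the Laurent series of $\Psi\{l(\lambda+\lambda^{-1})/2\}$. On
$|\lambda|=2\sigma\sqrt K/l$, the argument of $\Psi$ has modulus at most
$\sigma\sqrt K+C/\sqrt K$. By Cauchy's estimate and \eqref{eq:pole}, we may take
\[
D=Ce^{\sigma\sqrt K}\Big(\frac{l\sqrt e}{2\sigma\sqrt K}\Big)^K .
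\]
Because $K\log K\le\log n-K\log\log\log n$, we have $nD^2\ge1$.

\paragraph{4. Conclusion.}
The condition $\liminf\Gamma_n>1$ implies $\log d=O(\sqrt K)$ and
$\Delta/D\to\infty$. Lemma~\ref{lem:prior} yields
\begin{equation}
n\risk\ge e^{-C\sqrt K}\Big\{\frac{\sigma^2K}{e(\log d+C)^2}\Big\}^K .
\label{eq:lower}
\end{equation}
When $d\to\infty$, the right side is $\Gamma_n^{(1+o(1))K_n}$. This completes
part (b).

In part (c), $\Gamma_n=(\log n)^{1-2\alpha+o(1)}$, and the right side of
\eqref{eq:lower} is $n^{1-2\alpha+o(1)}$. The matching upper bound is part (b) if
$\alpha>0$, and the trivial bound $\risk\le1$ if $\alpha=0$. \qed

\section{Checking the nondegeneracy conditions}
\label{sec:conditions}

Suppose that $y$ is a vector with uniformly bounded entries plus independent
Gaussian innovations of fixed positive variance. In the following designs the
conditions hold with probability tending to one, for a sufficiently small $c_0$.

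\paragraph{Condition (N2).}
Let the support be complete apart from the diagonal. Let $x_{ij}=x_j$ indicate a
bloc whose fraction of the nodes is bounded away from zero and one. Fix a node in
the bloc. The nearest lag outside the bloc is within $O_P(1/n)$ of its lag, and
this pair serves all but two rows.

\paragraph{Condition (N3).}
Let $x_{ij}\in\{0,1\}$, with each value carrying reference share at least $c$ in
every row. Let $p_{ij}\ge c/d$ on the support. The two inequality requirements in
(N3) then hold for every partner and every permitted $w$.

For the equality, put $\bar y=\sum_kp_{ik}y_k$ and
$\mathfrak m=\sum_kp_{ik}|y_k-\bar y|$. Take
$\theta_k=\rho\operatorname{sign}(y_k-\bar y)$ with $|\rho|\le L/2$. Then
\[
\sum_kw_ky_k-\bar y=\frac{\mathfrak m\sinh\rho}{\sum_kp_{ik}e^{\theta_k}} .
\]
By continuity, the row qualifies whenever some partner has
$|y_j-\bar y|\le(1-e^{-L})\mathfrak m/2$.

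If $d\to\infty$, the law of large numbers shows that each row qualifies with
probability tending to one, uniformly over rows. Markov's inequality then gives
(N3). Suppose instead that every row has at least three partners and that all
in-degrees and out-degrees are bounded. Each row then qualifies with probability
bounded below, and its lags overlap with those of boundedly many other rows.
Chebyshev's inequality gives (N3).

\end{document}
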